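# Distributed Online Classification with Trained Learners: The Regret of Learning an Upper Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online classification, a learner may forward its data to another learner, which labels it with one of its own private classification functions. Existing protocols train that learner to pick its best function and then estimate its accuracy. We ask how hard the second step is. A trained learner's accuracy is the upper envelope of its functions' accuracies, so it need not be differentiable even when they are very smooth. For $K$ learners with $F\ge2$ functions each, Hölder exponent $\alpha>2$ and scalar contexts, we prove that the minimax regret is
$$\min\Big\{K^{2/5}T^{3/5},\ \big(K^{2\alpha-2}F^{\alpha-2}T^{\alpha+1}\big)^{1/(2\alpha+1)}\Big\}$$
up to a factor $O(\log T)$. Consequently, when $F\ll K^{\alpha/2-1}$, perfectly trained learners cause polynomially more regret than untrained learners that run whichever function the caller names. In every dimension we determine the regret for $\alpha\le 2$, where it does not depend on $F$, and for large $F$. We also show that the scalar dependence on $F$ fails in high dimension.

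## I. Introduction

Systems for network security and surveillance often consist of several sites, each with its own classifiers. A site can pass an input to another site and receive a label, without being told which classifier produced it. Tekin and van der Schaar [1] model this as a contextual bandit problem in which the other learners are arms. Their algorithm first *trains* another learner until it reliably selects its best classification function. It then *explores* that learner like any other arm.

This design relies on a trained learner being as regular as its classification functions. That is true for Hölder exponents $\alpha\le1$, because a maximum of Hölder functions is Hölder. The discussion in [1] also considers large $\alpha$. The condition stated there then allows only constant accuracies, and its usual replacement is a bound on higher derivatives. A maximum does not preserve such a bound. We therefore ask: **once the other learners are fully trained, what does it cost to learn which one to call?**

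Let there be $K$ arms with at most $F$ functions each, and put $N=KF$. For contexts of dimension $d$ and horizon $T$, write
$$\rho_\alpha(V)=V^{\frac{\alpha}{2\alpha+d}}\,T^{\frac{\alpha+d}{2\alpha+d}} .$$
This is the usual regret for $V$ arms of smoothness $\alpha$. Up to logarithmic factors, we prove the following.

1. For $\alpha\le2$ the minimax regret is $\rho_\alpha(K)$, however large $F$ is.
2. For $\alpha>2$ and $d=1$ it is $\min\{\rho_2(K),\rho_\alpha(KN^{1-2/\alpha})\}$. The lower bound holds for every $d$, and is tight whenever the first term is the smaller.
3. Direct access to all $N$ functions, with no prior knowledge, gives regret $\rho_\alpha(N)$. For $\alpha>2$ this can be polynomially smaller than the regret with trained learners.
4. For $\alpha>2$ and large $d$, the exponent $1-2/\alpha$ of $F$ is replaced by $1-\Theta(1/d)$. We do not determine its exact value for $d\ge2$.

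The main step is an approximation result. The upper envelope of $N$ smooth functions on an interval can be followed to accuracy $\epsilon$ with about $N^{1-2/\alpha}\epsilon^{-1/\alpha}$ polynomial pieces. Approximating the functions separately takes $N\epsilon^{-1/\alpha}$ pieces.

Section II reviews related work and Section III states the model. Section IV gives the algorithm, its analysis and the lower bounds. Section V evaluates the rates in three examples, and Section VI concludes.

## II. Related Work

Two lines of work are relevant: bandit learning, and the complexity of maxima of functions.

The cooperative model of [1] is developed in [2], which defines a learner's accuracy as the maximum over its functions. Both papers prove regret of order $T^{(2\alpha+d)/(3\alpha+d)}\log T$, with a coefficient linear in $F$. Those bounds include the cost of training, which we set aside. Later work on bandits whose arms are learning algorithms [3]–[5] also concentrates on the arms' need to learn. Contextual bandits with Hölder rewards are studied in [6], [7], and with higher smoothness in [8]. There each arm is itself smooth. Our algorithm is EXP4 [9], and our contribution to the upper bound is a small policy class on which to run it.

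General bounds on the entropy or fat-shattering dimension of an $N$-fold maximum grow at least linearly in $N$ [10], [11]. For affine functions this growth is necessary [10]. For uniformly Lipschitz convex functions, the bounds of Dudley [12] and Bronshtein [13] do not depend on $N$, and Lemmas 2 and 3 adapt their idea. We know of no earlier result for the range between these two bounds. Our count of the zeros of differences is related to Davenport–Schinzel arguments [14], although two Hölder functions can cross arbitrarily often.

The lower bounds use the change of measure of [9]. The fact that the flat part of a maximum can hide a peak is familiar from ReLU bandits [15]. Our construction in high dimension uses lattice points on a convex surface, as Behrend [16] did. It was suggested by the point–line avoidance problem studied in [17].

**Table I. Regret with trained learners for $d=1$, $\alpha>2$ (logarithms omitted)**

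| Approach | Type | Bound |
|---|---|---|
| Treat each arm as Lipschitz [6], [7] | upper | $\rho_1(K)$ |
| EXP4 with one cover per function [9]–[11] | upper | $\rho_\alpha(KN)$ |
| Standard construction with smooth arms | lower | $\rho_\alpha(K)$ |
| This work | both | $\min\{\rho_2(K),\rho_\alpha(KN^{1-2/\alpha})\}$ |

## III. Problem Formulation

We take the viewpoint of one learner, the *caller*, which has $K\ge2$ arms. Arm $k$ has a known cost $d_k\in[0,1]$ and an unknown nonempty set $\mathcal F_k$ of at most $F$ classification functions, where $F\ge2$. Each of the caller's own functions is an arm with $|\mathcal F_k|=1$. We regard the sets $\mathcal F_k$ as disjoint, so there are at most $N=KF$ functions in all.

In slot $t=1,\dots,T$, data arrives with a context $x_t\in\mathcal X=[0,1]^d$, which may depend arbitrarily on the past. The caller selects an arm $k_t$ and outputs the label it returns. It then observes $Y_t\in\{0,1\}$, which equals 1 if that label was correct. It does not observe which function was used. (Observing the true label adds nothing in our lower bounds, where the true labels can be taken to be independent fair coins.) We assume $T\ge K$.

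Function $f$ is correct at context $x$ with probability $\pi_f(x)$. Let $r=\lceil\alpha\rceil-1$.

**Assumption 1.** Every $\pi_f$ lies in the class $\mathcal H$ of $r$ times differentiable functions $\mathcal X\to[0,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $L$, and whose partial derivatives of order $r$ are $(\alpha-r)$-Hölder with constant $L$.

For $\alpha\le1$ this is the assumption of [1]. Let $\pi_k(x)=\max_{f\in\mathcal F_k}\pi_f(x)$.

**Assumption 2.** Given the past and $x_t$, arm $k$, if called, is correct with a probability in $[\pi_k(x_t)-\eta,\ \pi_k(x_t)]$.

The arms are *perfectly trained* if $\eta=0$. Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha,d,L$ unless stated otherwise.

### A. The Benchmark with Complete Information

For $f\in\mathcal F_k$ let $\mu_f=\pi_f-d_k$. With perfectly trained arms, a caller that knows all accuracies earns
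$$g(x)=\max_k\big(\pi_k(x)-d_k\big)=\max_f\mu_f(x)$$
at context $x$.

### B. The Regret

The regret of an algorithm is
$$R(T)=E\sum_{t=1}^T\big(g(x_t)-Y_t+d_{k_t}\big).$$
Let $R^*(T)$ be its minimax value with perfectly trained arms. The infimum is over algorithms that know $K,F,T,\alpha,d,L$ and the costs. The supremum is over costs, accuracies and context processes.

## IV. A Shortlist Algorithm for Calling Trained Learners

The algorithm *Call by Shortlist* (CbS) has two parameters: a power of two $m$ and an integer $S$. Put $\epsilon=m^{-\alpha}$, and partition $\mathcal X$ into $m^d$ cubic *cells* of side $1/m$.

Let $\mathcal G$ be the set of polynomials of degree at most $r$ whose coefficients are multiples of $\epsilon$ bounded by a large constant. By Taylor's theorem, on each cell every $\mu_f$ is within $C\epsilon$ of a member of $\mathcal G$. Also $\log|\mathcal G|\le C\log(2m)$.

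A *table* $\tau$ is a sequence of $S$ triples (cell, arm, polynomial in $\mathcal G$). At context $x$, consider the triples whose cell contains $x$ and take the first one whose polynomial is largest at $x$. Its arm is the recommendation $\tau(x)$. If there is no such triple, $\tau(x)=1$. The set $\Pi$ of tables satisfies $\log|\Pi|\le CS\log(Km)$.

> **Call by Shortlist**
>
> Give every table weight 1, and set $\zeta=\sqrt{2\log|\Pi|/(KT)}$. In each slot $t$:
> 1. Let $p_t(k)$ be the fraction of the total weight on tables with $\tau(x_t)=k$.
> 2. Draw $k_t\sim p_t$, call that arm and observe $Y_t$.
> 3. Set $\ell_t=(1-Y_t+d_{k_t})/2$ and $\hat\ell_t(k)=\ell_t\mathbf 1\{k=k_t\}/p_t(k_t)$.
> 4. Multiply the weight of each table $\tau$ by $\exp(-\zeta\hat\ell_t(\tau(x_t)))$.

### A. Analysis of the regret of CbS

For the analysis we build a *shortlist* in each cell $Q$, starting from the empty list. Suppose there is a point $x\in Q$ at which every listed function has $\mu_f(x)<g(x)-3\epsilon$. We then append an *entry* $(x,f)$, where $f$ is a function with $\mu_f(x)=g(x)$, and repeat. A function is listed at most once per cell, so the process stops.

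Let $\mathcal E$ be the set of entries of all cells. Any two entries $(x,f)$ and $(y,f')$ have the following properties.

- **(P1)** If they lie in the same cell and $(x,f)$ came first, then $\mu_{f'}(y)-\mu_f(y)>3\epsilon$.
- **(P2)** The difference $\mu_f-\mu_{f'}$ vanishes somewhere on the segment from $x$ to $y$, since it is nonnegative at $x$ and nonpositive at $y$.

The first lemma splits the regret into three parts, due to imperfect training, approximation and learning.

**Lemma 1.** If $|\mathcal E|\le S$, then CbS has
$$R(T)\le\eta T+C\epsilon T+C\sqrt{KTS\log(Km)} .$$

*Proof.* For each entry $(x,f)$, form a triple from its cell, the arm that owns $f$, and a polynomial within $C\epsilon$ of $\mu_f$ on that cell. Repeat triples as needed to obtain a table $\tau$. At every point of a cell, some function on its shortlist is within $3\epsilon$ of $g$. Hence the function behind the selected triple is within $C\epsilon$ of $g$. Calling arm $\tau(x_t)$ therefore earns at least $g(x_t)-C\epsilon-\eta$ in conditional expectation.

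The standard inequality for exponential weights with nonnegative losses gives
$$\sum_t\ell_t-\sum_t\hat\ell_t(\tau(x_t))\le\frac{\log|\Pi|}{\zeta}+\frac\zeta2\sum_t\sum_kp_t(k)\hat\ell_t(k)^2 .$$
The estimate $\hat\ell_t(\tau(x_t))$ is conditionally unbiased, and each inner sum on the right has expectation at most $K$. So the expected loss of CbS exceeds that of the arms $\tau(x_t)$ by at most $\sqrt{2KT\log|\Pi|}$. Doubling converts losses to rewards. ∎

It remains to count entries. We first count those whose functions have small curvature relative to a common function $\phi$.

**Lemma 2.** Let $\alpha>1$, let $W\subseteq\mathcal X$ be a cube of side $h\ge1/m$, and let $\lambda\ge m^2\epsilon$. Let $\mathcal A$ be a set of entries located in $W$, and let $\phi$ be differentiable on $W$. Suppose that for each function $f$ occurring in $\mathcal A$, the difference $u_f=\mu_f-\phi$ satisfies
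$$\|\nabla u_f(x)\|\le\lambda h,\qquad u_f(y)\ge u_f(x)+\langle\nabla u_f(x),y-x\rangle-\tfrac\lambda2\|y-x\|^2-\epsilon$$
for all $x,y\in W$. Then $|\mathcal A|\le C(\lambda h^2/\epsilon)^{d/2}$.

*Proof.* Put $\Phi(x,f)=2x+\nabla u_f(x)/\lambda$ and $\kappa=\sqrt{\epsilon/\lambda}\le1/m$. For two entries $(x,f),(y,f')\in\mathcal A$, let $v=y-x$ and $w=\Phi(y,f')-\Phi(x,f)$. Since $\mu_f(x)\ge\mu_{f'}(x)$,
$$
\begin{aligned}
0\le\mu_{f'}(y)-\mu_f(y)&\le[u_{f'}(y)-u_{f'}(x)]+[u_f(x)-u_f(y)]\\
&\le\langle\nabla u_{f'}(y)-\nabla u_f(x),v\rangle+\lambda\|v\|^2+2\epsilon\\
&=\lambda\big(\langle w,v\rangle-\|v\|^2\big)+2\epsilon .
\end{aligned}
$$

Suppose $\|w\|\le\kappa$. The last expression is then at most $\lambda\kappa^2/4+2\epsilon<3\epsilon$. The same holds with the two entries exchanged, so by (P1) they lie in different cells. Nonnegativity of the last expression gives $\|v\|^2\le\kappa\|v\|+2\kappa^2$, so $\|v\|\le2\kappa\le2/m$.

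It follows that $\Phi$ maps at most $C$ entries into any set of diameter $\kappa$. The range of $\Phi$ has diameter at most $Ch$, and $h\ge\kappa$. It is therefore covered by $C(h/\kappa)^d$ such sets. ∎

This already gives a bound that does not involve the number of functions.

**Lemma 3.** If $\alpha\le2$, then $|\mathcal E|\le Cm^d$. If $\alpha>2$, then $|\mathcal E|\le Cm^{\alpha d/2}$.

*Proof.* Let $\alpha\le1$. For two entries in one cell, (P1) and $\mu_f(x)\ge\mu_{f'}(x)$ give $3\epsilon<2L\|y-x\|^\alpha$. The entries of a cell are thus $c/m$ apart, and there are at most $C$ of them.

For $\alpha>1$, apply Lemma 2 with $W=\mathcal X$ and $\phi=0$. If $1<\alpha\le2$, the first order Taylor remainder is at most $C_0\|v\|^\alpha$. Considering separately the cases $C_0\|v\|^\alpha\le\epsilon$ and $C_0\|v\|^\alpha>\epsilon$ shows that
$$C_0\|v\|^\alpha\le\epsilon+C_0^{2/\alpha}m^{2-\alpha}\|v\|^2 .$$
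So $\lambda=Cm^{2-\alpha}$ is admissible. If $\alpha>2$, the second derivatives are bounded and $\lambda=C$ is admissible. ∎

The next lemma is the main step. A function that is rarely best contributes few entries. Two functions that are both best in several separate regions cross several times, which forces their difference to have small curvature.

**Lemma 4.** If $d=1$ and $\alpha>2$, then $|\mathcal E|\le CN^{1-2/\alpha}\,m\log(2m)$.

*Proof.* If $m\le N^{2/\alpha}$, Lemma 3 gives $|\mathcal E|\le Cm\cdot m^{\alpha/2-1}\le CmN^{1-2/\alpha}$.

Otherwise, choose the integer $D\ge0$ with $2^D\le N^{2/\alpha}<2^{D+1}$. Cut $[0,1]$ into windows of $2^D$ cells, each of length $H=2^D/m$. There are at most $2mN^{-2/\alpha}$ windows, and $D\le\log_2m$. It suffices to show that each window has at most $C(D+1)N$ entries.

Fix a window. Say that $f$ *splits* at a dyadic subinterval $I$ of the window, made of at least two cells, if $f$ has entries in both halves of $I$. Call an entry $(x,f)$ *light* if $f$ splits at fewer than $r$ intervals containing $x$.

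The entries of $f$ are the leaves of a binary tree whose internal nodes are the intervals at which $f$ splits. The light entries are the leaves of depth at most $r-1$, and there are at most $2^{r-1}$ such leaves. So the window has at most $2^{r-1}N$ light entries.

For any other entry $(x,f)$, let $I_1\subsetneq\dots\subsetneq I_r$ be the $r$ longest intervals containing $x$ at which $f$ splits. Call this chain the *type* of the entry. Let $f$ and $f'$ have entries of the same type, and put $u=\mu_f-\mu_{f'}$.

By (P2), $u$ has a zero in each half of each $I_j$. Since $I_{j-1}$ lies in one half of $I_j$, induction gives $j+1$ distinct zeros in $I_j$. By Rolle's theorem, $u^{(j)}$ vanishes somewhere in $I_j$. Therefore
$$\sup_{I_r}|u^{(r)}|\le2L|I_r|^{\alpha-r},\qquad\sup_{I_j}|u^{(j)}|\le|I_j|\sup_{I_{j+1}}|u^{(j+1)}|\quad(1\le j<r).$$
On $I_1$ this gives $|u''|\le\lambda$ and $|u'|\le\lambda|I_1|$, where
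$$\lambda=\max(2L,1)\,|I_r|^{\alpha-r}\prod_{j=2}^{r-1}|I_j| .$$
All lengths are at least $1/m$ and their exponents sum to $\alpha-2$, so $\lambda\ge m^2\epsilon$. Apply Lemma 2 with $W=I_1$ and $\phi=\mu_{f'}$ for one fixed $f'$ of this type. It shows that the type has at most $C|I_1|\sqrt{\lambda/\epsilon}$ entries.

We now sum over types. A type is determined by $I_1$ and the lengths of $I_2,\dots,I_r$. The sum of $|I_1|$ over all choices of $I_1$ is at most $DH$. Each other length ranges over $H,H/2,\dots$ and has a positive exponent in $\lambda$. The sum of $\sqrt\lambda$ over those lengths is thus at most $CH^{\alpha/2-1}$. The number of entries that are not light is at most
$$CD\,H^{\alpha/2}\epsilon^{-1/2}=CD\,2^{D\alpha/2}\le CDN. \qquad ∎$$

In higher dimension, a difference can vanish on a whole hypersurface without being small. The same idea then gives the exponent
$$\theta_+=1-\frac{2}{2+(\alpha-2)d},$$
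which equals $1-2/\alpha$ when $d=1$.

**Lemma 5.** If $\alpha>2$ and $\delta>0$, then $|\mathcal E|\le CN^{\theta_++\delta}m^d$, where $C$ also depends on $\delta$.

*Proof.* Let $\omega=(\alpha-2)d/2$, so that $\theta_+=\omega/(1+\omega)$. If $m\le N^{1/(1+\omega)}$, Lemma 3 gives $|\mathcal E|\le Cm^{d+\omega}\le Cm^dN^{\theta_+}$.

Otherwise, let $C_1$ be the constant of Fact 1 in Appendix A, and fix a power of two $b\ge2$ with $C_1\le b^\delta$. Let $s=b^D$ be the largest power of $b$ not exceeding $N^{1/(1+\omega)}$. Cut $\mathcal X$ into cubic windows of $s^d$ cells. Subdivide each window repeatedly into $b^d$ children until cells are reached.

Say that $f$ *spreads* at a cube of this subdivision if it has entries in more than $C_1b^{d-1}$ of its children. Call $(x,f)$ light if $f$ spreads at no cube containing $x$. In one window, each function has at most $(C_1b^{d-1})^D\le s^{d-1+\delta}$ light entries.

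For any other entry, take the largest cube $W\ni x$ at which $f$ spreads. The type of the entry is $W$ together with the set of its children in which $f$ has entries. Each $W$ carries at most $2^{b^d}$ types.

Let $W$ have side $h$. By (P2) and Fact 1, the difference of two functions of the same type has first derivatives at most $Ch^{\alpha-1}$ and second derivatives at most $Ch^{\alpha-2}$ on $W$. By Lemma 2 with $\lambda=Ch^{\alpha-2}$, the type has at most $C(hm)^{\alpha d/2}$ entries. Summing over $hm=b^j$ and using $\alpha>2$, the window has at most
$$C\sum_{j=1}^D(s/b^j)^d\,b^{j\alpha d/2}\le Cs^{d+\omega}$$
entries that are not light. Hence $|\mathcal E|/m^d\le Ns^{\delta-1}+Cs^\omega\le CN^{\theta_++\delta}$. ∎

These lemmas give the regret bound.

**Theorem 1.** With suitable parameters, CbS has $R(T)\le\eta T+CU\log T$, where $U$ may be any of the following:

- (a) $\rho_{\min(\alpha,2)}(K)$, for all $\alpha$ and $d$;
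- (b) $\rho_\alpha(KN^{1-2/\alpha})$, if $\alpha>2$ and $d=1$;
- (c) $\rho_\alpha(KN^{\theta_++\delta})$, if $\alpha>2$ and $\delta>0$, with $C$ depending also on $\delta$.

*Proof.* For $\alpha>2$, Assumption 1 also holds with exponent 2 and a larger $L$. So in (a) we may assume $\alpha\le2$.

Let $n$ be $1$, $N^{1-2/\alpha}$ or $N^{\theta_++\delta}$ in the three cases. Lemmas 3–5 allow $S=\lceil Cnm^d\log(2m)\rceil$. If $Kn>T$, the claim follows from $R(T)\le2T$. Otherwise, let $m$ be the largest power of two not exceeding $(T/(Kn))^{1/(2\alpha+d)}$. Lemma 1 gives
$$R(T)\le\eta T+Cm^{-\alpha}T+C\sqrt{KTnm^d}\,\log T\le\eta T+C\rho_\alpha(Kn)\log T. \qquad ∎$$

**Remark 1.** In case (a), the caller needs no bound on the number of functions held by the other learners.

### B. A matching lower bound

Both of our lower bounds hide small gains in accuracy at a finite set $Z$ of *sites*. The sites are divided into *groups* of size at most $\lfloor K/2\rfloor$. An *assignment* is a map $\sigma:Z\to\{0,1,\dots,K\}$ that uses no arm twice within a group. The value 0 means that the site is unassigned.

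**Lemma 6.** Let the costs be zero, let the contexts be i.i.d. with law $\nu$, and let $0<\Delta\le1/4$. Let $V_z$, $z\in Z$, be disjoint sets with $\nu(V_z)\le1/|Z|$. Let the functions $\beta_z$ satisfy $0\le\beta_z\le\Delta\mathbf 1_{V_z}$ and $\int\beta_z\,d\nu\ge c_0\Delta/|Z|$. Suppose that every assignment $\sigma$ is realized by an instance with
$$\pi_k=\tfrac12+\sum_{z:\sigma(z)=k}\beta_z\qquad\nu\text{-almost everywhere, for all }k. \tag{1}$$
If $T\Delta^2\le K|Z|/64$, then $R^*(T)\ge c_0\Delta T/4$.

*Proof.* Draw $\sigma$ uniformly among the assignments that assign every site. The average regret is
$$\sum_t\sum_zE\big[\beta_z(x_t)\mathbf 1\{k_t\ne\sigma(z)\}\big].$$

Fix $t$, $z$ and the values of $\sigma$ at the other sites. Then $\sigma(z)$ is uniform on a set of $K'\ge K-\lfloor K/2\rfloor+1\ge\max(2,K/2)$ arms. Let $P_k$ be the law of the history before slot $t$ when $\sigma(z)=k$, including the case $k=0$. Let $T_k$ count the earlier slots in which the context was in $V_z$ and arm $k$ was called.

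For $0\le\beta\le1/4$, the divergence from $\mathrm{Ber}(1/2)$ to $\mathrm{Ber}(1/2+\beta)$ is $-\frac12\log(1-4\beta^2)\le4\beta^2$. The chain rule gives $\mathrm{KL}(P_0\|P_k)\le4\Delta^2E_0T_k$. Also $\sum_kE_0T_k\le T/|Z|$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_0$ and $P_k$, averaged over the $K'$ arms, is at most
$$\sqrt{2\Delta^2T/(K'|Z|)}\le1/4 .$$

Put $\xi_k=E[\beta_z(x_t)\mathbf 1\{k_t=k\}\mid\text{history}]/\int\beta_z\,d\nu$. This is the same function of the history in every instance, with $\xi_k\ge0$ and $\sum_k\xi_k=1$. The average of $E_k\xi_k$ is thus at most $1/K'+1/4\le3/4$. So each pair $(t,z)$ contributes at least $\frac14\int\beta_z\,d\nu$ to the regret. ∎

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$ that equals 1 on $[1/4,3/4]^d$. In the lower bounds, $m$ is any positive integer, and cells are indexed by $a\in\{0,\dots,m-1\}^d$.

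**Theorem 2.** For every $d$, even with zero costs and i.i.d. uniform contexts,
$$R^*(T)\ge\begin{cases}c\,\rho_\alpha(K),&\alpha\le2,\\ c\min\{\rho_2(K),\rho_\alpha(KN^{1-2/\alpha})\},&\alpha>2.\end{cases}$$

*Proof.* Let $N_0=\lfloor K/2\rfloor(F-1)\ge N/6$, and let $q$ be a positive integer with $q^d\le N_0$. In cell $a$ use the coordinates $y=mx-a$, and cut $[1/4,3/4]^d$ into $q^d$ equal cubes. The cube with center $v$ is the set $V_z$ of a site $z=(a,v)$. Put
$$\beta_z(x)=\Delta\big(1-16q^2\|y-v\|^2\big)_+ .$$
This function is positive exactly on the open ball inscribed in $V_z$. We have $|Z|=m^dq^d$, and $\int\beta_z\,dx=c_0\Delta/|Z|$ for a constant $c_0$ depending only on $d$. Divide the sites of each cell into at most $F-1$ numbered groups of size at most $\lfloor K/2\rfloor$.

Given an assignment, arm $k$ receives a function of constant accuracy $1/2$ and one further function for each group number $j$. If group $j$ of cell $a$ contains a site $(a,v)$ assigned to $k$, the accuracy of this function on the cell is
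$$\tfrac12+\Delta\,\psi(y)\big(1-16q^2\|y-v\|^2\big). \tag{2}$$
On all other cells it is $1/2$. The maximum of (2) and $1/2$ is $1/2+\beta_z$, so (1) holds.

The second term of (2) has derivatives of each order $i\le r+1$ bounded by $C\Delta q^2m^i$. By Fact 2 in Appendix A, all accuracies lie in $\mathcal H$ when $\Delta\le c_1m^{-\alpha}q^{-2}$, for a small constant $c_1\le1/8$.

Suppose also that $Kq^{4+d}\le T$. Take
$$m=\big\lceil(T/(Kq^{4+d}))^{1/(2\alpha+d)}\big\rceil,\qquad\Delta=c_1m^{-\alpha}q^{-2}.$$
Then $T\Delta^2\le K|Z|/64$, and Lemma 6 gives
$$R^*(T)\ge cTm^{-\alpha}q^{-2}\ge c\,\rho_\alpha\big(Kq^{d(1-2/\alpha)}\big). \tag{3}$$

For $\alpha\le2$, take $q=1$. For $\alpha>2$, take $q=\lfloor\min\{N_0^{1/d},(T/K)^{1/(4+d)}\}\rfloor$. If the first term is the smaller, then $q^d\ge cN$ and (3) gives $c\rho_\alpha(KN^{1-2/\alpha})$. Otherwise $m\le C$, and (3) gives $cTq^{-2}\ge c\rho_2(K)$. ∎

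**Corollary 1.** The lower bound of Theorem 2 equals $R^*(T)$ up to a factor $C\log T$ in each of these cases:

- $d=1$;
- $\alpha\le2$;
- $\alpha>2$ and $N\ge(T/K)^{d/(4+d)}$, where the rate is $\rho_2(K)$.

*Proof.* Combine Theorems 1 and 2. For $\alpha>2$, comparing exponents shows that $\rho_2(K)\le\rho_\alpha(KN^{1-2/\alpha})$ exactly when $N\ge(T/K)^{d/(4+d)}$. ∎

The same arguments determine the metric entropy of the envelopes.

**Corollary 2.** Let $d=1$, $\alpha>2$, $N\ge2$ and $0<\gamma\le c$. Put $J=\min\{\gamma^{-1/2},N^{1-2/\alpha}\gamma^{-1/\alpha}\}$. The class of maxima of $N$ members of $\mathcal H$ has $\gamma$-entropy in the supremum norm between $cJ$ and $CJ\log^2(1/\gamma)$.

*Proof.* Lemmas 3 and 4 use only that there are at most $N$ functions. Take a power of two $m$ of order $\gamma^{-1/\alpha}$, with a large enough constant. The maximum is then approximated within $\gamma$ using at most $CJ\log(1/\gamma)$ pairs (cell, polynomial). Each pair takes $C\log(1/\gamma)$ bits.

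For the lower bound, use (2) with one function for each center $v$ and with
$$\Delta=3\gamma,\qquad q=\min\big\{N-1,\lfloor(c_1/\Delta)^{1/2}\rfloor\big\},\qquad m=\big\lfloor(c_1/(\Delta q^2))^{1/\alpha}\big\rfloor .$$
Every subset of the $mq\ge cJ$ bumps $\beta_z$ is realized by a maximum. These $2^{mq}$ maxima are $3\gamma$ apart. ∎

### C. Comparison with direct access

Suppose instead that the other learners know nothing about their accuracies, and simply run the function whose index the caller names. Let $R^{\rm dir}(T)$ be the minimax regret of this problem. The following estimate uses standard methods and is proved in Appendix B.

**Lemma 7.** If $T\ge N$, then $c\rho_\alpha(N)\le R^{\rm dir}(T)\le C\rho_\alpha(N)\log T$.

For $\alpha\le2$, training therefore reduces the regret by the factor $F^{\alpha/(2\alpha+d)}$, up to logarithms. For $\alpha>2$ the comparison can go either way.

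**Theorem 3.** Let $\alpha>2$ and $T\ge KN^{(4+d)/d}$, and put $\Gamma=(K^{\alpha-2}/F^2)^{1/(2\alpha+d)}$. Then
$$\frac{R^*(T)}{R^{\rm dir}(T)}\ge\frac{c\,\Gamma}{\log T}.$$
If $d=1$, this ratio is also at most $C\,\Gamma\log T$.

*Proof.* For these $T$, the minimum in Theorem 2 is $\rho_\alpha(KN^{1-2/\alpha})=\Gamma\rho_\alpha(N)$. Apply Theorem 2, Theorem 1(b) and Lemma 7. ∎

For scalar contexts the crossover is thus at $F=K^{\alpha/2-1}$, up to logarithms. Formula (2) shows why training can hurt. Each narrow peak of height $\Delta$ is surrounded by a wide slope of depth about $\Delta q^2$. With direct access, samples on the slope reveal where the peak is. A trained learner switches to its constant function on the slope, so the caller has to search for the peak itself.

### D. Regret for contexts of high dimension

One might expect Theorem 2 to be tight for every $d$. The next theorem shows that it is not. Let
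$$\theta_-=1-\frac{\alpha+4}{6+(\alpha-2)d}.$$

**Theorem 4.** If $d\ge2$, $\alpha>2$ and $T\ge KF^{2\alpha+d}$, then $R^*(T)\ge c\,\rho_\alpha(KF^{\theta_-})$.

*Proof.* For a positive integer $q$, let $s=\lceil q^{6/(\alpha-2)}\rceil$. Take the largest $q$ with $q^ds\le F-1$. Then $q^{d-1}\ge cF^{\theta_-}$. Put
$$A=2dq^2,\qquad B=qs,\qquad m=\big\lceil(T/(Kq^{d-1}))^{1/(2\alpha+d)}\big\rceil,\qquad\Delta=c_2m^{-\alpha},$$
where $c_2\le1/8$ is a small constant. The condition on $T$ implies $m\ge s$.

Use the coordinates $y=mx-(\frac14,\dots,\frac14)$, and let a prime denote the first $d-1$ coordinates of a vector. For each cell $a$ and each $v\in\{1,\dots,q\}^{d-1}$, place a site $z=(a,v)$ at
$$y=a+(v,\|v\|^2)/A .$$
At this point $\psi(mx-a)=1$. Let $\nu$ be uniform on the $m^dq^{d-1}$ sites. Each site forms its own group, with $V_z=\{z\}$ and $\beta_z=\Delta\mathbf 1_{\{z\}}$.

Give site $(a,v)$ the *color* $(v,\ a_d-2\langle v,a'\rangle\bmod B)$. There are at most $q^{d-1}B\le F-1$ colors, and the sites of one cell have distinct colors. For a color $(w,j)$, define the affine function
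$$\Lambda(x)=y_d-2\langle w,y'\rangle+\|w\|^2/A-j .$$
At site $(a,v)$ its value is
$$\big(a_d-2\langle w,a'\rangle-j\big)+\|v-w\|^2/A .$$
The first term is an integer. The second is zero if $v=w$ and lies in $[1/A,1/2]$ otherwise. So $\Lambda\in B\mathbb Z$ at the sites of color $(w,j)$, and $\Lambda$ is at distance at least $1/A$ from $B\mathbb Z$ at every other site.

Fix a smooth function $\chi$ of period 1 with $\chi(0)=0$ and $\chi(t)\ge\operatorname{dist}(t,\mathbb Z)^2$, for example a squared sine. Then $G=A^2B^2\chi(\Lambda/B)$ is zero at the sites of color $(w,j)$ and at least 1 at every other site.

Given an assignment, arm $k$ receives a function of constant accuracy $1/2$. For each color it also receives a function with accuracy
$$\tfrac12-\Delta G(x)+\Delta\sum_a\psi(mx-a),$$
where the sum is over the cells containing a site of that color assigned to $k$. This accuracy is $1/2+\Delta$ at those sites and at most $1/2$ at all other sites. So (1) holds.

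It remains to check smoothness. Since $q^6\le s^{\alpha-2}$, the derivatives of $\Delta G$ of order $i\le r+1$ are bounded by
$$C\Delta A^2B^2(qm/B)^i\le C\Delta q^6s^2(m/s)^i\le Cc_2(m/s)^{i-\alpha}.$$
Those of the term with $\psi$ are bounded by $Cc_2m^{i-\alpha}$. As $m/s\ge1$, Fact 2 shows that the accuracies lie in $\mathcal H$.

Finally, $T\Delta^2\le K|Z|/64$. Lemma 6 gives $R^*(T)\ge\Delta T/4\ge c\rho_\alpha(Kq^{d-1})$. ∎

We have $\theta_->1-2/\alpha$ exactly when $d>3+\alpha/2$. For fixed $K$ and $\alpha>2$ and long horizons, Theorems 1(c) and 4 place the exponent of $F$ between $\theta_-$ and $\theta_+$. Both are $1-\Theta(1/d)$. In high dimension, then, the number of functions behind a trained learner is irrelevant for $\alpha\le2$, and counts almost in full for any fixed $\alpha>2$.

### E. Computational complexity of CbS

As stated, CbS stores one weight per table, which is exponential in $S$. For $d=1$ and $\alpha>1$ there is a variant that runs in polynomial time.

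The upper envelope of $n$ polynomials of degree at most $r$ has at most $Cn\log(2n)$ pieces [14]. So the table in Lemma 1 yields a $C\epsilon$-optimal rule that changes arm at most $CS\log(2S)$ times along $[0,1]$. The accuracies are Lipschitz, so the changes can be moved to a grid of step $\epsilon$ at a further loss of $C\epsilon$.

Take $\Pi$ to be the set of all grid rules with at most this many changes. The weight of a rule is a product over grid intervals. Dynamic programming over the position, the current arm and the number of changes then computes $p_t$ with a number of arithmetic operations polynomial in $T$. The bound of Theorem 1 grows by a factor of at most $C\sqrt{\log T}$.

## V. Numerical Illustration

Table II gives the exponent of $T$ in the regret for $d=1$ and $\alpha=6$. The values are computed from the theorems, not from simulations. The column of earlier upper bounds takes the better of the two in Table I.

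**Table II. Regret exponents**

| $K$ | $F$ | Trained, earlier upper bound | Trained, exact | Direct access, exact |
|---|---|---|---|---|
| $2$ | $T^{1/10}$ | 0.585 | 0.569 | 0.585 |
| $2$ | $T^{1/2}$ | 0.667 | 0.600 | 0.769 |
| $T^{1/6}$ | $2$ | 0.692 | 0.667 | 0.615 |

In the first row, training removes part of the dependence on $F$. In the second, the regret has reached $T^{3/5}$, and further functions do not increase it. In the third, trained learners give regret of order $T^{2/3}$, while direct access gives $T^{8/13}$.

## VI. Conclusion

We determined, up to a logarithmic factor, the regret of choosing among trained learners for scalar contexts. We did the same in every dimension when $\alpha\le2$ or the learners hold many functions. Above smoothness two, a learner that always answers with its best function conceals information, and this can outweigh the benefit of its training. For $d\ge2$, $\alpha>2$ and $N<(T/K)^{d/(4+d)}$, our upper and lower bounds differ, and the exact dependence on $K$ and $F$ remains open.

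## Appendix A. Two Facts about Smooth Functions

**Fact 1.** Let $\alpha>2$. There is a constant $C_1\ge1$, depending only on $\alpha$ and $d$, with the following property. Let a cube $W\subseteq\mathcal X$ of side $h$ be divided into $b^d$ equal subcubes. Suppose that $u=\mu_f-\mu_{f'}$ has a zero in more than $C_1b^{d-1}$ of them. Then its derivatives of each order $j\le r$ are bounded on $W$ by $C_bh^{\alpha-j}$, where $C_b$ depends only on $b,\alpha,d,L$.

*Proof.* Rescale $W$ to the unit cube. We use the following case of Wongkew's theorem [18]. If $P\ne0$ is a polynomial of degree at most $r$ and $0<t\le\sqrt d$, then the points within distance $t$ of a zero of $P$ in the unit cube have volume at most $C(r,d)\,t$. Taking $t=\sqrt d/b$ shows that the zeros of $P$ meet at most $C_1b^{d-1}$ closed subcubes.

Let $\mathcal B$ be any larger collection of closed subcubes. The map $P\mapsto\max_{Q\in\mathcal B}\min_Q|P|$ is continuous, homogeneous of degree one, and positive for $P\ne0$. There are finitely many choices of $\mathcal B$. By compactness of the unit sphere, $C_b$ times the value of this map bounds all coefficients of $P$.

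Now let $P$ be the Taylor polynomial of degree $r$ of the rescaled $u$. The difference $u-P$ and its derivatives up to order $r$ are bounded by $Ch^\alpha$. In particular, $|P|\le Ch^\alpha$ at every zero of $u$. So the coefficients of $P$, and hence the derivatives of the rescaled $u$, are at most $C_bh^\alpha$. Scaling back proves the claim. ∎

**Fact 2.** There is a constant $c'>0$ with the following property. Let $u_1,u_2$ be smooth and let $m_1,m_2\ge1$ be real. Suppose that the derivatives of $u_i$ of each order $0\le j\le r+1$ are bounded by $c'm_i^{j-\alpha}$. Then $\frac12+u_1+u_2\in\mathcal H$.

*Proof.* Each $u_i$ and its derivatives up to order $r$ are bounded by $c'$. Between two points at distance $t$, a derivative of order $r$ changes by at most
$$Cc'\,m_i^{r-\alpha}\min\{1,m_it\}\le Cc'\,t^{\alpha-r}. \qquad ∎$$

## Appendix B. Proof of Lemma 7

For the lower bound, apply the argument of Lemma 6 to $N$ arms holding one function each. Use uniform contexts, one site per cell, groups of size one, and $\beta_a(x)=\Delta\psi(mx-a)$. Take $m=\lceil(T/N)^{1/(2\alpha+d)}\rceil$ and $\Delta=cm^{-\alpha}$.

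For the upper bound we combine local polynomials with an optimistic linear bandit rule, as is done for continuous arms in [19]. Use the same $m$, put $\epsilon=m^{-\alpha}$, and let $\varphi(x)$ be the vector of monomials of degree at most $r$. For each pair (cell, function), write $\pi_f=\langle\vartheta,\varphi\rangle+e$ on the cell, with $\|\vartheta\|\le C$ and $|e|\le C\epsilon$. From the $n$ past samples of that pair, form
$$V=I+\sum_s\varphi(x_s)\varphi(x_s)^\top,\qquad\hat\vartheta=V^{-1}\sum_sY_s\varphi(x_s).$$

The self-normalized bound of [20, Theorem 1] states that, with probability at least $1-\delta$, at all times
$$\Big\|\sum_s(Y_s-\pi_f(x_s))\varphi(x_s)\Big\|_{V^{-1}}^2\le2\log\big(\sqrt{\det V}/\delta\big).$$
There are at most $Nm^d\le CT$ pairs. With probability at least $1-1/T$, this norm is therefore at most $C\sqrt{\log T}$ for all pairs and times.

If $X$ is the matrix with rows $\varphi(x_s)^\top$, then $XV^{-1}X^\top\preceq I$. Hence $\|\sum_se(x_s)\varphi(x_s)\|_{V^{-1}}\le C\epsilon\sqrt n$. Together with $\|\vartheta\|_{V^{-1}}\le C$, this gives
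$$|\langle\hat\vartheta,\varphi(x)\rangle-\pi_f(x)|\le w_f(x):=C\big(\sqrt{\log T}+\epsilon\sqrt n\big)\|\varphi(x)\|_{V^{-1}}+C\epsilon .$$

In each slot, select the function that maximizes its estimate plus $w_f(x_t)$ minus its cost. On the event above, the gap to $g(x_t)$ is at most $2w_f(x_t)$ for the selected $f$.

Each use of a pair multiplies $\det V$ by $1+\|\varphi(x_t)\|_{V^{-1}}^2$. These norms are bounded and $\log\det V\le C\log T$, so their squares sum to at most $C\log T$. By the Cauchy–Schwarz inequality, a pair used $n$ times contributes at most $C(\sqrt n+\epsilon n)\log T$. Summing over pairs and adding the failure event gives
$$R(T)\le C\big(\sqrt{Nm^dT}+\epsilon T\big)\log T+2\le C\rho_\alpha(N)\log T. \qquad ∎$$
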